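\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bM}{\mathbf{M}}

\title{A Short Proof of the Characterization of Invincible\\ One Memory Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Iterated Prisoner's Dilemma, a one memory strategy cooperates with probabilities $p_1,p_2,p_3,p_4$ after the outcomes $CC,CD,DC,DD$. Wang and Lin call it invincible if its average payoff is at least that of every one memory opponent with which it has a unique stationary distribution. They proved that this holds iff $p_4=0$ and $p_2+p_3\le1$. We give a proof that takes one paragraph in each direction. A strategy that violates the condition loses to a biased coin, as the sign change of one affine function shows. A strategy that satisfies it and opens with defection never cooperates more than its opponent in expected total, by a one-line induction. For strategies satisfying the condition, the same induction gives the exact worst-case expected deficit after $n$ rounds, for any opening and against opponents of any memory.
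\end{abstract}

\section{Introduction}

The Iterated Prisoner's Dilemma (IPD) is the standard model of repeated interaction between self-interested agents. In every round two players, X and Y, simultaneously choose to cooperate ($C$) or defect ($D$), and are paid according to Table~\ref{PD}.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $(R,R)$ & $(S,T)$\\ \hline
$D$ & $(T,S)$ & $(P,P)$\\ \hline
\end{tabular}
\caption{Payoffs to X (rows) and Y (columns)}\label{PD}
\end{table}

Some strategies cannot be outscored in the long run. Tit-For-Tat is the classical example \citep{axelrod,duersch}, and the extortionate strategies of \citet{pd} are another. \citet[Theorem 4]{wl17} determined all one memory strategies with this property and named them invincible; see also \citet{wl20}. Their 2017 proof writes stationary probabilities as quotients of $4\times4$ determinants, finds the sign of the denominator from 256 corner values, and factors a difference of numerators.

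The closest earlier result is due to \citet{hts}, who characterized the corresponding class for discounted payoffs under the name competitive strategies. Their method combines a linear identity known as Akin's lemma \citep[Theorem 1.3]{akin} with two test opponents, Always Defect and $(0,0,0,1)$. Wang and Lin test against the same two. Carried over to average payoffs, this method gives the simplest earlier proof known to us. It still needs a separate Markov chain analysis for each test opponent, and a separate argument when $p_2=1$.

Our proof needs neither. For necessity we use an opponent who ignores the history and cooperates with a small fixed probability. The stationary equations then reduce to one linear equation in one unknown, and a single inequality shows both that its solution is unique and that X loses. For sufficiency we compare the players' expected numbers of cooperations by induction, with no exceptional case.

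Sections~\ref{background} and~\ref{onememory} set up the model. Section~\ref{main} proves the theorem, treats the edge cases, and compares the proof with earlier ones.

\section{Background}\label{background}

The payoffs of the IPD satisfy $T>R>P>S$ and $2R>T+S$. We use only $T>S$.

List the outcomes in the order $CC,CD,DC,DD$, with X's move first, and let $\bv^t=(v_1^t,\dots,v_4^t)$ be their distribution in round $t$. In that round X and Y cooperate with probabilities
\[
x_t=v_1^t+v_2^t,\qquad y_t=v_1^t+v_3^t .
\]
The payoffs differ only at $CD$ and $DC$, so Y's expected payoff minus X's is
\begin{equation}\label{gap}
(T-S)(v_2^t-v_3^t)=(T-S)(x_t-y_t).
\end{equation}
Thus the player who cooperates more is the one who loses.

\section{One Memory Strategies}\label{onememory}

A one memory strategy for X is a vector $\bp=(p_1,p_2,p_3,p_4)\in[0,1]^4$, where $p_i$ is the probability of cooperating after the $i$th outcome. In the first round X cooperates with some probability $p_0$. Whatever strategy Y uses, the law of total probability gives
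\begin{equation}\label{step}
x_1=p_0,\qquad x_{t+1}=\bp\cdot\bv^t .
\end{equation}
Suppose that Y also uses a one memory strategy $\bq$, indexed from Y's own point of view, and put $(r_1,r_2,r_3,r_4)=(q_1,q_3,q_2,q_4)$. Then $\bv^{t+1}=\bv^t\bM$, where row $i$ of $\bM$ is
\[
\bigl(p_ir_i,\;p_i(1-r_i),\;(1-p_i)r_i,\;(1-p_i)(1-r_i)\bigr).
\]

\section{Invincible Strategies}\label{main}

\subsection{Stationary Distribution}

As in \citet{wl17}, the scores of the pair $\bp,\bq$ are said to \emph{exist} when the linear system
\begin{equation}\label{stat}
\bv\bM=\bv,\qquad v_1+v_2+v_3+v_4=1
\end{equation}
has exactly one solution.\footnote{Wang and Lin express this as $D\neq0$. If $\bc_1,\dots,\bc_4$ are the columns of $\bM-\mathbf I$, their $D$ is $\det(\bc_1,\bc_1+\bc_2,\bc_1+\bc_3,\mathbf 1)$. Since the $\bc_i$ sum to zero, (\ref{stat}) is equivalent to a square system with this determinant, so the two conditions agree.} The scores are then $s_X=\bv\cdot(R,S,T,P)$ and $s_Y=\bv\cdot(R,T,S,P)$.

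These are the limits of the expected average payoffs, \emph{whatever the opening moves}. Indeed, multiplying $\frac1n\sum_{t\le n}\bv^t$ by $\bM$ changes it by only $(\bv^{n+1}-\bv^1)/n$. Every limit point of these averages therefore solves (\ref{stat}), and so they converge to $\bv$.

\subsection{Invincible Strategies}

\begin{definition}[Wang and Lin]\label{def}
A one memory strategy $\bp$ is \emph{invincible} if $s_X\ge s_Y$ for every one memory strategy $\bq$ for which the scores exist.
\end{definition}

\begin{theorem}[Wang and Lin]\label{thm}
A one memory strategy $\bp$ is invincible iff
\begin{equation}\label{cond}
p_4=0\quad\text{and}\quad p_2+p_3\le1 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Necessity.} Suppose that (\ref{cond}) fails. Let Y toss a coin, $\bq=(\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ with $0<\varepsilon<1$, and define two affine functions of a real variable $z$:
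\[
\bu(z)=\bigl(z\varepsilon,\;z(1-\varepsilon),\;(1-z)\varepsilon,\;(1-z)(1-\varepsilon)\bigr),
\qquad g(z)=\bp\cdot\bu(z)-z .
\]
Row $i$ of $\bM$ is $\bu(p_i)$, so $\bv\bM=\bu(\bp\cdot\bv)$ whenever the entries of $\bv$ sum to $1$. Hence the solutions of (\ref{stat}) are exactly the vectors $\bu(z)$ with $g(z)=0$. Now
\[
g(\varepsilon)=p_4(1-\varepsilon)^2+(p_2+p_3-1)\,\varepsilon(1-\varepsilon)+(p_1-1)\,\varepsilon^2 .
\]
Since (\ref{cond}) fails, the first nonzero coefficient on the right is positive, so we can fix a small $\varepsilon$ with $g(\varepsilon)>0$. Also $g(1)\le0$, because $\bp\cdot\bu(1)$ is a probability. The affine function $g$ therefore has exactly one zero $z$, and $z>\varepsilon$. So the scores exist, and $s_Y-s_X=(T-S)(z-\varepsilon)>0$.

\medskip\noindent
\textbf{Sufficiency.} By (\ref{cond}) we have $\bp\le(1,\,p_2,\,1-p_2,\,0)$ in every entry, so (\ref{step}) gives
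\begin{equation}\label{avg}
x_{t+1}\le p_2\,x_t+(1-p_2)\,y_t .
\end{equation}
Scores that exist do not depend on the opening, so let X open with $D$, that is, $x_1=0$. Put $A_n=x_1+\dots+x_n$ and $B_n=y_1+\dots+y_n$, with $A_0=B_0=0$. If $A_n\le B_n$, then summing (\ref{avg}) over $t\le n$ gives
\[
A_{n+1}\le p_2A_n+(1-p_2)B_n\le B_n\le B_{n+1}.
\]
Hence $A_n\le B_n$ for all $n$, and by (\ref{gap}), $s_Y-s_X=(T-S)\lim_n(A_n-B_n)/n\le0$.
\end{proof}

As an illustration take $\bp=(0.5,0.7,0.8,0)$, an example of Wang and Lin that ties with Always Defect. For $\varepsilon=0.1$ we get $g(z)=0.08-0.4z$. So in the long run X cooperates in $20\%$ of the rounds against the coin's $10\%$, and loses.

\subsection{Edge Cases}

Definition~\ref{def} leaves out pairs with several stationary distributions, and opponents with longer memory. Wang and Lin discuss the former through a list of seven cases, and refer to a result of \citet{pd} for the latter. Inequality (\ref{avg}) holds against every opponent, so it covers both at once.

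\begin{theorem}\label{edge}
Let X use the one memory strategy $\bp$ with opening probability $p_0$, and let Y range over all strategies, of any memory. Let $L_n$ be Y's expected total payoff minus X's over the first $n\ge1$ rounds.
\begin{enumerate}
\item[(a)] If (\ref{cond}) holds, the largest possible value of $L_n$ is $(T-S)\,p_0\,(1+p_2+\dots+p_2^{\,n-1})$. Always Defect attains it.
\item[(b)] We have $\limsup_n L_n/n\le0$ for every strategy of Y iff (\ref{cond}) holds and, in addition, $p_2<1$ or $p_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (\ref{gap}), $L_n=(T-S)(A_n-B_n)$. Summing (\ref{avg}), now with $x_1=p_0$, gives
\[
A_{n+1}-B_{n+1}\le A_{n+1}-B_n\le p_0+p_2(A_n-B_n)\qquad(n\ge0),
\]
and the upper bound follows by induction. Against Always Defect we have $y_t=0$ and, since $p_4=0$, $x_{t+1}=p_2x_t$. So the bound is attained.

(b) If (\ref{cond}) fails, the coin from the proof of Theorem~\ref{thm} gives $\lim_n L_n/n>0$ for every $p_0$. If (\ref{cond}) holds, the value in (a) is bounded when $p_2<1$ or $p_0=0$. Otherwise it equals $(T-S)p_0n$ with $p_0>0$.
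\end{proof}

\subsection{Comparison with Earlier Proofs}

Our proof evaluates no determinant and enumerates no corner values. The proof through Akin's lemma shares these advantages over that of \citet{wl17}, so it is the more demanding comparison.\footnote{The method of \citet{hts} is described from recollection, and we were unable to consult the proof in the conference paper of \citet{wl20}. We therefore spell out the argument through Akin's lemma in the shortest form we know.} The lemma says that a stationary distribution satisfies
\begin{equation}\label{akin}
(1-p_1)v_1+(1-p_2)v_2=p_3v_3+p_4v_4 .
\end{equation}
Once it is established, Theorem~\ref{thm} takes four arguments.
\begin{enumerate}
\item If $p_4>0$, play Always Defect. Check that the chain has only one closed class, so that the scores exist, and that $v_2>0=v_3$.
\item If $p_4=0$ and $p_2+p_3>1$, play $(0,0,0,1)$. Follow the transitions of this second chain to check that it has only one closed class, that $v_1=0$, and that $v_2>0$. Then (\ref{akin}) gives $v_2>v_3$.
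\item If (\ref{cond}) holds and $p_2<1$, deduce $(1-p_2)v_2\le(1-p_2)v_3$ from (\ref{akin}) and divide.
\item If (\ref{cond}) holds and $p_2=1$, that inequality says nothing. Observe instead that $\{DC,DD\}$ is closed and must carry the unique stationary distribution.
\end{enumerate}

The main simplification is that the coin replaces steps 1 and 2. No transition graph is examined, uniqueness needs no argument of its own, and the two conditions in (\ref{cond}) appear together as the first two coefficients of $g(\varepsilon)$. The argument also proves more: a one memory strategy is invincible as soon as it loses to no biased coin. We have not seen this test used for the theorem before.

The induction replaces steps 3 and 4. It is about as long as step 3 alone, but it never divides by $1-p_2$, so step 4 disappears. Its ingredients are known. Identity (\ref{gap}) is in Proposition 1.1 of \citet{akin}. Summing (\ref{step}) over time is how Akin's lemma is proved, by an argument that Akin credits to \citet{hns}, and \citet{ueda} uses the same sum to get finite-horizon bounds for zero determinant strategies. The vector $(1,p_2,1-p_2,0)$ is a mixture of Tit-For-Tat and Repeat, which forces a tie when $p_2<1$ \citep[Corollary 1.4]{akin}.

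\section{Conclusion}

The theorem of Wang and Lin comes down to which player cooperates more. If $p_4=0$ and $p_2+p_3\le1$, X's next probability of cooperating is at most a fixed weighted average of the two players' current ones, so after opening with $D$ its expected count never overtakes the opponent's. Otherwise X answers rare random cooperation with more cooperation than it receives, and a suitably biased coin beats it.

\begin{thebibliography}{9}

\bibitem[Akin(2013)]{akin}
Akin, E. 2013. The iterated Prisoner's Dilemma: Good strategies and their dynamics. arXiv:1211.0969, version dated July 2013.

\bibitem[Axelrod(1984)]{axelrod}
Axelrod, R. 1984. \emph{The Evolution of Cooperation}. Basic Books.

\bibitem[Duersch, Oechssler, and Schipper(2014)]{duersch}
Duersch, P.; Oechssler, J.; and Schipper, B.~C. 2014. When is tit-for-tat unbeatable? \emph{International Journal of Game Theory} 43:25--36.

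\bibitem[Hilbe, Nowak, and Sigmund(2013)]{hns}
Hilbe, C.; Nowak, M.~A.; and Sigmund, K. 2013. Evolution of extortion in iterated Prisoner's Dilemma games. \emph{Proceedings of the National Academy of Sciences} 110(17):6913--6918.

\bibitem[Hilbe, Traulsen, and Sigmund(2015)]{hts}
Hilbe, C.; Traulsen, A.; and Sigmund, K. 2015. Partners or rivals? Strategies for the iterated prisoner's dilemma. \emph{Games and Economic Behavior} 92:41--52.

\bibitem[Press and Dyson(2012)]{pd}
Press, W.~H., and Dyson, F.~J. 2012. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. \emph{Proceedings of the National Academy of Sciences} 109(26):10409--10413.

\bibitem[Ueda(2026)]{ueda}
Ueda, M. 2026. Performance of zero-determinant strategies in repeated games without discounting. arXiv:2610.02645.

\bibitem[Wang and Lin(2017)]{wl17}
Wang, S., and Lin, F. 2017. Invincible strategies of iterated Prisoner's Dilemma. arXiv:1712.06488.

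\bibitem[Wang and Lin(2020)]{wl20}
Wang, S., and Lin, F. 2020. Nice invincible strategy for the average-payoff IPD. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 34(2). doi:10.1609/aaai.v34i02.5604.

\end{thebibliography}
\end{document}
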